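# Limits of stochastically passive control for regulation of DC networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much constant power load a Direct Current (DC) network can carry when it is regulated through its generator port, as in Silani et al. (2020), by a controller whose storage vanishes at the equilibrium. Let $\gamma$ be the largest nodal value of $(P/\bar V^2-G)\sqrt{L_g/C_g}$, where $P,G$ are the load power and conductance and $L_g,C_g$ the filter parameters. Existing passivity arguments for this port require $\gamma\le0$. Given a steady state with current sharing and average voltage regulation, we show that for $\gamma<2$ a centralized nonlinear passive controller stabilizes it locally, in probability, on every network. For $\gamma=\lambda+1/\lambda$ with $\lambda\ge1$, a *stochastically* passive controller driven by its own noise still does so. Its failure probability is at most proportional to the initial error raised to any prescribed power $p<2/(2\lambda^2+1)^2$. Neither the threshold $2$ nor this exponent can be increased, for a single node or, in the worst case over the parameters, on any graph. Finally, every nondegenerate steady state, whatever the loads, is locally stabilized in probability by a distributed stochastically passive controller with model-based gains.

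## 1. INTRODUCTION

The Distributed Generation Units (DGUs) of a DC network are expected to share the demand and keep the average voltage at its reference. Passivity offers a convenient route to both objectives. If the network is passive from the converter voltages to the generated currents, a suitable passive controller, such as the distributed averaging scheme of Trip et al. (2019), gives a stable interconnection.

The obstacle is the negative incremental conductance of constant power loads. For loads with impedance, current and power (ZIP) components, one usually assumes that the impedance part dominates the power part (see for instance De Persis et al. (2018)). Silani et al. (2020) carry this approach over to loads described by Stochastic Differential Equations (SDEs), using stochastic passivity (Florchinger (1999); Fang and Gao (2016); Ackermann et al. (2025)). The region in which their results apply contains the steady state only if $P_{li}^*<\frac12G_{li}^*\bar V_i^2$ at every node.

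### 1.1 Motivation and contributions

We keep the model, the port and the notion of stochastic passivity of Silani et al. (2020), and ask how far their load condition can be relaxed by the choice of controller. The answer depends on the load indices

$$\gamma_i:=\Big(\frac{P_{li}^*}{\bar V_i^2}-G_{li}^*\Big)\sqrt{\frac{L_{gi}}{C_{gi}}},\qquad \gamma_{\max}:=\max_i\gamma_i,$$

and on the exponent

$$p^*(\gamma):=\begin{cases}\infty,&\gamma<2,\\[2pt] \dfrac{2}{(2\lambda^2+1)^2},&\gamma=\lambda+\lambda^{-1},\ \lambda\ge1.\end{cases}\tag{1}$$

Larger power loads have been handled by first modifying the network with active feedback (Cucuzzella et al. (2019); Malan et al. (2024)) or by criteria other than passivity (Laib et al. (2021)). These works do not require the controller to be passive. Recent limitation results concern cascaded PI structures (Sun et al. (2026)) and the relative degree of linear models (Peng et al. (2026)). The closest result is the classical tunnel-diode criterion of Smilen and Youla (1961). For one node and *linear time-invariant* passive controllers, it places the limit at $\gamma_1=\sqrt3$. We know of no corresponding result for nonlinear or stochastic controllers.

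Throughout, a steady state is assumed to exist, the controller storage vanishes there, and stability is local and in probability. We prove the following.

(i) A single node with $\gamma_1\ge2$ cannot be stabilized by any passive controller. Under any stochastically passive controller, a relative voltage sag $\varepsilon$ leads to collapse with probability at least $\varepsilon^{p^*(\gamma_1)}$. A version with a reduced index holds in networks whose other loads are strictly passive (Theorem 1).

(ii) On every network, a centralized model-based passive controller suffices if $\gamma_{\max}<2$. Otherwise, a stochastically passive one attains any exponent below $p^*(\gamma_{\max})$ (Theorem 2).

(iii) At a nondegenerate steady state, the load condition can be dropped with a distributed stochastically passive controller. Its gains depend on the linearized model, and its exponent is positive but not optimized (Theorem 3). This follows from a general fact: every stabilizable and detectable square linear system can be stabilized in probability by a stochastically passive controller (Lemma 3).

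Several ingredients are borrowed. Indefinite storage functions for negative resistances appear in Miranda-Villatoro et al. (2019), and lossless routing of energy through a tank in Duindam and Stramigioli (2004). Bounding a probability of success over all fair bets follows Dubins and Savage (1965). Distributing a controller by strong coupling follows Lee and Shim (2020). Stabilization by noise, its heavy tails and its analysis by homogeneous Lyapunov functions of small degree are also known (Arnold et al. (1983); Khasminskii (2012); Smith and Bamieh (2019)). The new point is that noise removes an obstruction imposed by passivity, at a price that can be computed exactly.

### 1.2 Outline

Sections 2 and 3 describe the network and the control problem. Section 4 proves the lower bound and gives the two constructions. Section 5 evaluates the bounds on an example, and Section 6 concludes.

### 1.3 Notation

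For a vector $x$, $|x|$ is its Euclidean norm and $[x]$ is the diagonal matrix with diagonal $x$. The symbols $\mathbb 1$ and $\mathbb I$ stand for the all-ones vector and the identity matrix. A bar marks a steady-state value, and $\tilde x:=x-\bar x$. The Ito derivative of $S$ along $dx=f\,dt+g\,dw$ is $\mathcal LS=\nabla S^\top f+\frac12\operatorname{tr}(g^\top\nabla^2S\,g)$.

## 2. DC NETWORK MODEL

We use the model of Silani et al. (2020). The network is a connected graph with $n\ge1$ nodes and incidence matrix $\mathcal A$. The set of lines incident to node $i$ is $\mathcal E_i$.

**DGU and line model:** The generated currents $I_g$, the voltages $V\in\mathbb R^n_{>0}$ and the line currents $I$ obey

$$\begin{aligned}L_g\dot I_g&=-V+u,\\ C_g\dot V&=I_g+\mathcal AI-[G_l]V-I_l-[V]^{-1}P_l,\\ L\dot I&=-\mathcal A^\top V-RI,\end{aligned}\tag{2}$$

where $u$ is the input and $L_g,C_g,L,R$ are positive definite diagonal matrices.

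**Load model:** We have $G_l=G_l^*+\hat G_l$, $I_l=I_l^*+\hat I_l$ and $P_l=P_l^*+\hat P_l$, where the starred vectors are positive constants. The entries of $\hat\ell:=(\hat G_l,\hat I_l,\hat P_l)$ satisfy

$$d\hat\ell_j=-\mu_j\hat\ell_j\,dt+\sigma_j\hat\ell_j\,dw_j,\qquad\mu_j,\sigma_j>0.\tag{3}$$

The three components at a node may share one Brownian motion. We set $p_l:=\min_j(1+2\mu_j/\sigma_j^2)$, so that $p_l>1$.

## 3. PROBLEM FORMULATION

Let $Q$ be a positive definite diagonal matrix of sharing weights and $V^*$ the vector of voltage references.

**Goal 1 (Current sharing).** $I_g(t)\to\bar I_g=Q^{-1}\mathbb 1\,i_g^*$ for some scalar $i_g^*$.

**Goal 2 (Average voltage regulation).** $V(t)\to\bar V$, where $\mathbb 1^\top Q^{-1}\bar V=\mathbb 1^\top Q^{-1}V^*$.

**Assumption 1 (Steady-state solution).** For $\hat\ell=0$, system (2) has a steady state $(\bar I_g,\bar V,\bar I)$, with input $\bar u=\bar V\in\mathbb R^n_{>0}$, that satisfies the equalities in Goals 1 and 2.

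We want to know when this steady state can be stabilized by a controller that is (stochastically) passive at the port $(\tilde u,\tilde I_g)$, and how small the probability of failure can be made.

## 4. STOCHASTICALLY PASSIVE CONTROL OF DC NETWORKS

We first fix the class of controllers and the notions of stability.

**Definition 1 (Stochastically passive controller).** Consider

$$d\theta=f_c(\theta,I_g)\,dt+g_c(\theta,I_g)\,d\beta,\qquad u=h_c(\theta,I_g),$$

where $\theta$ evolves in a closed convex set and $\beta$ is a Brownian motion independent of $w$. The maps are locally Lipschitz, with $f_c=0$, $g_c=0$ and $h_c=\bar u$ at $(\bar\theta,\bar I_g)$. The controller is *stochastically passive* if there is a $C^2$ function $S_c\ge0$ with $S_c(\bar\theta)=0$ and

$$\mathcal LS_c\le-\tilde u^\top\tilde I_g\quad\text{for all }(\theta,I_g).\tag{4}$$

It is *passive* if, in addition, $g_c\equiv0$.

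**Definition 2 (Stability of order $p$).** The equilibrium $X=0$ of an SDE is *stable of order* $p>0$ if there are $c,\varepsilon_0>0$ such that, whenever $|X(0)|<\varepsilon\le\varepsilon_0$,

$$\mathbb P\big(|X(t)|<\varepsilon\text{ for all }t,\text{ and }X(t)\to0\big)\ge1-c\,(|X(0)|/\varepsilon)^p.$$

A *$C^2$ Lyapunov function* is a positive definite $C^2$ function $S$ with $\mathcal LS\le0$ near $0$. It is *strict* if $\mathcal LS$ is negative definite there.

Stability of any order implies asymptotic stability in probability, and Goals 1 and 2 are achieved on the event displayed above. Silani et al. (2020) define (asymptotic) stochastic stability through the existence of a (strict) $C^2$ Lyapunov function. The two notions will lead to different answers.

**Definition 3 (Certificate).** An SDE on an invariant closed convex cone is *homogeneous* if its coefficients are globally Lipschitz and positively homogeneous of degree one. A *$p$-certificate* for it is a positively homogeneous function $U$ of degree $p$ that, away from the origin, is positive, is $C^2$ and satisfies $\mathcal LU<0$.

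We repeatedly use the following consequence of compactness.

**(C)** If $h_0,h_1$ are continuous on a compact set, $h_1\ge0$, and $h_0<0$ wherever $h_1=0$, then $h_0-\kappa h_1<0$ for all large $\kappa$.

**Lemma 1 (Properties of certificates).**

(i) Let $(Y,Z)$ solve a homogeneous SDE whose $Z$-equation does not involve $Y$. If the $Y$-equation with $Z=0$ and the $Z$-equation both have $p$-certificates, so does the joint equation.

(ii) System (3) has a $p$-certificate for every $0<p<p_l$.

(iii) Let a homogeneous SDE have a $p$-certificate $U$. Add to its drift a locally Lipschitz term of size $O(|X|^2)$ that leaves the cone invariant. Then the origin is stable of order $p$. If $p>2$, then $U$ is a strict $C^2$ Lyapunov function.

*Proof.* (i) Let $U_1(Y)$ and $U_2(Z)$ be the certificates and put $r=|Z|/|Y|$. Take a smooth $\varphi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define

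$$U=\varphi(r)U_1+K\big(1-\varphi(r/\delta)\big)U_2 .$$

By continuity and homogeneity, there are $c>0$ and $\epsilon\in(0,1)$ such that $\mathcal LU_1\le-c|Y|^p$ for $r\le\epsilon$. Let $2\delta<\epsilon$. Then $U$ is positive and $C^2$ away from the origin.

For $r\ge\epsilon$, the Ito derivative of the first term is $O(|Z|^p)$ and that of the second is $K\mathcal LU_2$. A large $K$, independent of $\delta$, makes the sum negative.

For $r\le\epsilon$, the second term has nonpositive Ito derivative unless $\delta\le r\le2\delta$. On that set the coefficients of the two equations are $O(|Y|)$ and $O(|Z|)$, while each derivative in $Y$ or $Z$ costs a factor $O(1/|Y|)$ or $O(1/|Z|)$, uniformly in $\delta$. The contribution is therefore $O(K|Z|^p)=O(K\delta^p|Y|^p)$, which is less than $c|Y|^p$ for small $\delta$.

(ii) We have $\mathcal L|\hat\ell_j|^p=p\big(\frac12(p-1)\sigma_j^2-\mu_j\big)|\hat\ell_j|^p$. Apply (i) repeatedly.

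(iii) The added term changes $\mathcal LU$ by $O(|X|^{p+1})$, so $\mathcal LU\le-cU$ on a small punctured ball. Nonzero solutions do not reach the origin, because $\mathcal L|X|^{-2}=O(|X|^{-2})$ there. If $T$ is the exit time from $\{|X|<\varepsilon\}$, then $e^{c(t\wedge T)}U(X(t\wedge T))$ is a nonnegative supermartingale. Hence

$$\mathbb P(T<\infty)\le U(X(0))\big/\min_{|X|=\varepsilon}U,$$

and $X(t)\to0$ almost surely on $\{T=\infty\}$. For $p>2$, homogeneity makes $U$ of class $C^2$ at the origin as well. ∎

### 4.1 A lower bound for all controllers

In this subsection we single out one node, say node 1. Its effective inductance and load index are

$$\frac1{L_e}:=\frac1{L_{g1}}+\sum_{k\in\mathcal E_1}\frac1{L_k},\qquad\gamma_e:=\gamma_1\sqrt{L_e/L_{g1}}.$$

The exponent (1) comes from the following identity, which is checked by expansion. If $\gamma=\lambda+\lambda^{-1}$ and $p=p^*(\gamma)$, then $2-p=4\lambda^2(\lambda^2+1)p$ and

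$$\big(p\lambda^2+(2-p)r^2\big)(\gamma-r)-2r=p(\lambda^2+1)(\lambda-r)(1-2\lambda r)^2.\tag{5}$$

**Theorem 1 (Lower bound on the failure probability).** Let Assumption 1 hold and let $\gamma_e=\lambda+\lambda^{-1}$ with $\lambda\ge1$. Take any stochastically passive controller and $0<\Delta_0<\Delta<\bar V_1$. Start the closed loop at its equilibrium, except that $V_1(0)=\bar V_1-\Delta_0$. Let $T$ be a stopping time up to which the solution exists and such that, for $t<T$,

$$V_1>\bar V_1-\Delta,\qquad G_{li}^*\bar V_iV_i\ge P_{li}^*\quad(i\ne1).\tag{6}$$

Then, with $t_0:=\lambda\sqrt{L_eC_{g1}}\,\ln(\Delta/\Delta_0)$,

$$\mathbb P(T\le t_0)\ge(\Delta_0/\Delta)^{p^*(\gamma_e)}.\tag{7}$$

If the controller is passive, then $T\le t_0$ almost surely.

*Proof.* Since $\hat\ell(0)=0$, we have $\hat\ell\equiv0$. Thus the current of load $i$ differs from its steady-state value by $\big(G_{li}^*-P_{li}^*/(V_i\bar V_i)\big)\tilde V_i$. Put $\omega=(L_eC_{g1})^{-1/2}$ and

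$$a=-\sqrt{C_{g1}}\,\tilde V_1,\qquad\iota=\sqrt{L_e}\,(\tilde I_g+\mathcal A\tilde I)_1,$$

$$E=2S_c+\tilde I_g^\top L_g\tilde I_g+\tilde I^\top L\tilde I+\sum_{i\ne1}C_{gi}\tilde V_i^2 .$$

The Cauchy–Schwarz inequality gives $\iota^2\le E$. By (2), (4) and (6), as long as $t<T$ and $a>0$,

$$\dot a\ge\omega(\gamma_ea-\iota),\qquad dE\le2\omega a\iota\,dt+dM,\tag{8}$$

where $M$ is a continuous local martingale. The first inequality uses $V_1<\bar V_1$.

Let $r=\sqrt E/a$, so that $r(0)=0$, and let $\tau$ be the first time at which $\sqrt E\ge\lambda a$. Before $\tau\wedge T$, (8) gives $\dot a\ge\omega(\gamma_e-\lambda)a=\omega a/\lambda$. Hence $a$ increases there, and $\tau\wedge T\le t_0$.

Now let $p=p^*(\gamma_e)$ and

$$\Phi=a^{p-2}(\lambda^2a^2-E).$$

The process $a$ is differentiable and $\Phi$ is affine in $E$, so Ito's formula has no second-order term. Moreover, $\partial_a\Phi=a^{p-1}(p\lambda^2+(2-p)r^2)>0$. From (8) and $\iota\le ra$ we obtain

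$$d\Phi\ge\omega a^p\Big[\big(p\lambda^2+(2-p)r^2\big)(\gamma_e-r)-2r\Big]dt-a^{p-2}dM.$$

By (5), the bracket is nonnegative for $r\le\lambda$. Thus $\Phi$ stopped at $\tau\wedge T$ is a bounded submartingale. It starts at $\lambda^2(\sqrt{C_{g1}}\Delta_0)^p$, ends at $0$ if $\tau\le T$, and never exceeds $\lambda^2(\sqrt{C_{g1}}\Delta)^p$. Therefore $\mathbb P(T<\tau)\ge(\Delta_0/\Delta)^p$, which proves (7).

For a passive controller $M=0$. Then $\Phi$ is nondecreasing, and so $T<\tau$. ∎

**Corollary 1 (Obstructions).** Let Assumption 1 hold, with $\gamma_e\ge2$ and $\gamma_i<0$ for all $i\ne1$. Then no passive controller makes the equilibrium stable in probability. No stochastically passive controller makes it stable of an order $p>p^*(\gamma_e)$, and none yields a closed loop with a $C^2$ Lyapunov function.

*Proof.* For small $\Delta$, the exit time $T$ from the ball of radius $\Delta$ satisfies (6). Letting $\Delta_0\to0$ in Theorem 1 proves the first two claims. A $C^2$ Lyapunov function $S$ would give $\mathbb P(T<\infty)\le S(X(0))/\min_{|X|=\Delta}S=O(\Delta_0)$. This contradicts (7), since $p^*(\gamma_e)\le2/9$. ∎

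**Remark 1 (Voltage collapse).** Let $n=1$, and suppose the solution exists as long as $V_1>0$. Letting $\Delta\uparrow\bar V_1$ shows that the voltage reaches zero by time $\lambda\sqrt{L_{g1}C_{g1}}\ln(\bar V_1/\Delta_0)$ with probability at least $(\Delta_0/\bar V_1)^{p^*(\gamma_1)}$.

**Remark 2 (More general controllers).** The proof uses only that $S_c\ge0$ and that $S_c+\int\tilde u^\top\tilde I_g\,dt$ is a continuous local supermartingale starting at zero. It therefore covers time-varying and infinite-dimensional controllers with access to the whole state. An initial storage $S_0>0$ multiplies the right-hand side of (7) by $1-2S_0/(\lambda^2C_{g1}\Delta_0^2)$.

### 4.2 A matching controller

We now show that the threshold and the exponent can be reached on every network. The idea is visible in the ratio $r$ above. For a single node with $\gamma_1\ge2$, harvesting energy from the growing voltage error drives $r$ only towards $1/\lambda$, whereas reversing the error requires $r>\lambda$. Inequality (4) allows the controller to bridge this gap by a fair bet on its stored energy. If the bet is lost, the controller harvests and bets again, while the error grows.

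The next lemma provides the profile of the certificate. For $\delta\ge0$ and given $\gamma,p$, write

$$\phi(r)=\big(1+\delta(1+r^2)\big)^{-1/2},\qquad\mathcal D_\delta f=(pf-rf')(\gamma-r\phi)+\phi f'.$$

**Lemma 2 (Profile).** Let $\gamma\ge1$ and $0<p<p^*(\gamma)$. There exist $\delta,r_2>0$, an open interval $\mathcal J$ with closure in $(0,r_2)$, and a smooth $f:[0,\infty)\to(0,\infty)$ such that

(a) $pf-rf'>0$ everywhere;

(b) $\mathcal D_\delta f<0$ outside $\mathcal J$;

(c) $rf''-f'<0$ on $\mathcal J$;

(d) $f$ is a constant multiple of $(2+r^2)^{p/2}$ for $r\ge r_2$.

If $\gamma<2$, then $\mathcal J$ can be taken empty.

*Proof.* We first take $\delta=0$. Then $\mathcal D_0f=p(\gamma-r)f+\pi f'$, where $\pi(r)=1-\gamma r+r^2$. If $\gamma<2$, then $\pi>0$ everywhere and we set $\mathcal J=\emptyset$.

If $\gamma=\lambda+\lambda^{-1}$, put $r_0=1/(2\lambda)$ and consider $f=\lambda_1^2-r^2$. For $\lambda_1=\lambda$, $\mathcal D_0f$ is the left-hand side of (5). At $r_0$ it vanishes for $p=p^*(\gamma)$ and is strictly increasing in $p$, so it is negative for our $p$. Fix $\lambda_1>\lambda$ so close to $\lambda$ that this persists.

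Since $\mathcal D_0f(\lambda_1)=-2\lambda_1\pi(\lambda_1)<0$, there is $r_1\in(\lambda,\lambda_1)$ with $\mathcal D_0f(r_1)<0$. Let $\mathcal J=(r_0,r_1)$, and subtract a small positive multiple of $r^4$ from $f$. Then $f$ is positive and decreasing on $[r_0,r_1]$, satisfies (c), and has $\mathcal D_0f<0$ near both endpoints. The roots $1/\lambda$ and $\lambda$ of $\pi$ lie in $\mathcal J$.

In both cases $\pi>0$ outside $\mathcal J$. In terms of $\psi=f'/(pf)$, conditions (a) and (b) there read

$$r\psi<1,\qquad\gamma-r+\pi\psi<0.$$

These conditions are convex in $\psi$, and any sufficiently negative constant satisfies them on a compact set where $\pi>0$. The function in (d) satisfies (a) and

$$\mathcal D_\delta f=pf\,\frac{2\gamma-r\phi}{2+r^2},\tag{9}$$

so for $\delta=0$ it satisfies (b) when $r>2\gamma$. Choose $r_2>2\gamma$ beyond the closure of $\mathcal J$, join these choices of $\psi$ by a partition of unity, and integrate to obtain $f$.

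Finally, take $\delta>0$ so small that (b) persists on the compact set $[0,r_2]\setminus\mathcal J$ and $r_2\phi(r_2)>2\gamma$. Since $r\phi(r)$ is increasing, (9) gives (b) for $r\ge r_2$. ∎

**Theorem 2 (Attainability on every network).** Let Assumption 1 hold and $0<p<\min\{p^*(\gamma_{\max}),p_l\}$. There is a centralized stochastically passive controller, depending on the model and on the steady state, under which the equilibrium of (2), (3) is stable of order $p$.

If $\gamma_{\max}<2$, the controller is passive. If moreover $2\mu_j>\sigma_j^2$ for all $j$, one can take $p>2$, and the closed loop then has a strict $C^2$ Lyapunov function.

*Proof.* Let $\gamma=\max\{1,\gamma_{\max}\}$ and take $\delta,r_2,\mathcal J,f$ from Lemma 2.

*Step 1: coordinates.* Put $y=L_g^{1/2}\tilde I_g$, $\nu=L_g^{-1/2}\tilde u$, $v=C_g^{1/2}\tilde V$ and $\jmath=L^{1/2}\tilde I$, so that $\nu^\top y=\tilde u^\top\tilde I_g$. For $\hat\ell=0$, the linearization of (2) is

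$$\dot y=\nu-[\omega]v,\qquad\dot v=[\omega](y+\Gamma v)+\mathcal B\jmath,\qquad\dot\jmath=-\mathcal B^\top v-L^{-1}R\jmath,\tag{10}$$

where $\omega_i=(L_{gi}C_{gi})^{-1/2}$, $\Gamma=\operatorname{diag}(\gamma_i)$ and $\mathcal B=C_g^{-1/2}\mathcal AL^{-1/2}$. Until Step 5 we work with (10) and assume that $x=(v,\jmath)$ is measured.

*Step 2: the controller.* It has one state $s\ge0$. Write $X=(x,y,s)$, $N=|x|$, $\rho=|(y,s)|$ and $r=\rho/N\in[0,\infty]$. Define

$$b=\frac{-v}{\sqrt{N^2+\delta|X|^2}},\qquad c=\sqrt{1-|b|^2},\qquad a=\frac{cy-sb}{\rho}.$$

The unit vector $(b,c)$ is smooth for $X\neq0$, and $c^2\ge\delta/(1+\delta)$. Let $\varsigma=\varsigma(r)\ge0$ be smooth and positive exactly on $\mathcal J$. For $\kappa,\epsilon>0$, set

$$\nu=-\kappa sa,\qquad ds=\big(\kappa a^\top y-\epsilon s-\tfrac12\varsigma^2s\big)dt+\varsigma s\,d\beta,\tag{11}$$

with all right-hand sides equal to zero when $\rho=0$.

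These coefficients are continuous, homogeneous of degree one and have bounded gradients on $\{\rho>0\}$. Hence they are globally Lipschitz. At $s=0$ the drift of $s$ is nonnegative and its diffusion vanishes, so $s\ge0$ is preserved. For all values of $(x,y,s)$,

$$\mathcal L(\tfrac12s^2)=-\nu^\top y-\epsilon s^2.\tag{12}$$

This gives (4). If $\gamma<2$, then $\varsigma\equiv0$.

Split the Ito derivative of (10), (11) as $\mathcal L=\mathcal L_0+\kappa\mathcal L_1$, where $\mathcal L_1$ differentiates along $(\dot x,\dot y,\dot s)=(0,-sa,a^\top y)$. This field preserves $x$ and $\rho$, hence also $b$ and $c$. The function $J=\rho-b^\top y-cs\ge0$ therefore satisfies

$$\mathcal L_1J=-a^\top(cy-sb)=-\rho|a|^2.\tag{13}$$

Since $s\ge0$, the continuous functions $J$ and $\rho|a|^2$ both vanish exactly on

$$\mathcal M=\{X\neq0:(y,s)=\rho\,(b,c)\}.$$

This set is parametrized by $(x,\rho)\ne0$ with $\rho\ge0$, and on it $y=-r\phi v$.

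*Step 3: decrease on $\mathcal M$.* Let $U_0=N^pf(r)$. By (d), it extends smoothly across $\{N=0,\ \rho>0\}$. Define

$$D_1=v^\top[\omega]v,\qquad D_2=v^\top[\omega](\gamma\mathbb I-\Gamma)v+\jmath^\top L^{-1}R\jmath.$$

Both forms are nonnegative, and their sum is positive definite in $x$. On $\mathcal M$ we have $N\dot N=(\gamma-r\phi)D_1-D_2$ and $-y^\top[\omega]v=r\phi D_1$. Also,

$$(s^2\partial_s^2-s\partial_s)U_0=N^p(s/\rho)^4\,r(rf''-f').$$

Consequently, at points of $\mathcal M$ with $N,\rho>0$,

$$\mathcal L_0U_0=N^{p-2}\big[(\mathcal D_\delta f)D_1-(pf-rf')D_2\big]+\tfrac12\varsigma^2N^pc^4r(rf''-f')-\epsilon s\,\partial_sU_0.\tag{14}$$

Consider the compact set $\mathcal M\cap\{|X|=1,\ r\le r_2\}$. By (a) and (b), the first term of (14) is negative wherever $\varsigma=0$. By (c), the second is negative wherever $\varsigma>0$. By (C), their sum becomes negative once $\varsigma$ is multiplied by a large constant. Since $s\,\partial_sU_0$ is bounded, (14) remains uniformly negative for small $\epsilon$.

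For $r_2\le r\le\infty$, (d) shows that $\mathcal L_0U_0$ is a positive multiple of $(2\gamma-r\phi)D_1-2D_2-\epsilon s^2\le-\epsilon c^2\rho^2$. Thus there is $c_1>0$ such that

$$\mathcal L_0U_0\le-2c_1\quad\text{on }\mathcal M\cap\{|X|=1,\ \rho>0\}.$$

*Step 4: the certificate.* Condition (b) at $r=0$ gives $f'(0)<0$. Let $\chi(r)$ be smooth and positive, equal to $-f'(0)$ near $0$ and constant for large $r$. Put

$$U=U_0+|X|^{p-1}\chi(r)J.$$

This function is positive for $X\ne0$ and smooth where $\rho>0$. Near a point with $\rho=0$ it equals

$$N^p\big[f(r)-f'(0)\,r(1+r^2)^{(p-1)/2}\big]+f'(0)|X|^{p-1}(b^\top y+cs).$$

The bracket is smooth in $r\ge0$ and has zero derivative at $0$. Hence $U$ is $C^2$ there too.

On $\mathcal M\cap\{\rho>0\}$ both $J$ and $\nabla J$ vanish, so

$$\mathcal L_0U=\mathcal L_0U_0+\tfrac12\varsigma^2s^2|X|^{p-1}\chi\,\partial_s^2J.$$

The last term is supported where $r\in\overline{\mathcal J}$. Choosing $\chi$ small on $\overline{\mathcal J}$ gives $\mathcal L_0U\le-c_1$ on $\mathcal M\cap\{|X|=1\}$, where the points with $\rho=0$ are included by continuity. By (13),

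$$\mathcal LU=\mathcal L_0U-\kappa|X|^{p-1}\chi\,\rho|a|^2.$$

By (C), $U$ is a $p$-certificate for large $\kappa$.

*Step 5: output feedback and loads.* System (10) is detectable from $y$. Indeed, $\nu\equiv0$ and $y\equiv0$ imply $v\equiv0$ and $\dot\jmath=-L^{-1}R\jmath$. Add a stable Luenberger observer for (10), and replace $x$ by its estimate in (11). Identity (12) is unaffected, so the resulting controller satisfies Definition 1.

Connect this controller to (2), (3), and let $e$ be the estimation error. Up to drift terms of second order, the closed loop is a homogeneous cascade. In it, $\hat\ell$ drives a Hurwitz linear equation for $e$, and $(e,\hat\ell)$ drives the system of Steps 2–4. A Hurwitz linear equation has a $p$-certificate, namely a power of a quadratic Lyapunov function. Lemma 1 now proves all the claims. ∎

**Corollary 2 (Optimality).** Let Assumption 1 hold.

(i) For $n=1$, a passive controller achieving stability in probability exists if and only if $\gamma_1<2$. If $\gamma_1\ge2$, the supremum of the orders attained by stochastically passive controllers is $p^*(\gamma_1)$.

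(ii) For every connected graph, every $\gamma>2$ and every $p>p^*(\gamma)$, there is a network on that graph with $\gamma_{\max}=\gamma$ that no passive controller stabilizes and no stochastically passive controller makes stable of order $p$.

*Proof.* Part (i) combines Corollary 1 and Theorem 2, since $p^*\le2/9<p_l$ on $[2,\infty)$.

For (ii), take equal voltage references, $\bar V=V^*$ and $\bar I=0$. Choose $P_l^*,G_l^*$ with $\gamma_1=\gamma$ and $\gamma_i<0$ for $i\ne1$. Choose $I_l^*$ so that the vector of load currents is proportional to $Q^{-1}\mathbb 1$. Then Assumption 1 holds. As the line inductances increase, $\gamma_e\to\gamma$. Since $p^*$ is continuous on $[2,\infty)$, Corollary 1 gives the claim. ∎

### 4.3 Distributed control and closed-loop analysis

The controller of Theorem 2 is centralized and uses $\bar I_g$ as a set point. In this subsection we remove both features and give up the optimal exponent. Let $\mathcal L^{com}$ be the weighted Laplacian of a connected undirected communication graph on the $n$ nodes.

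We start from a general linear system

$$\dot x=Ax+B\nu,\qquad y=Cx,\qquad\nu,y\in\mathbb R^n.\tag{15}$$

Node $i$ keeps an estimate $z_i$ of $x$ and a scalar $s_i\ge0$, and runs

$$\begin{aligned}\nu_i&=-y_i+F_i\Pi_i,\\ \dot z_i&=(A-HC)z_i+n(B_i\nu_i+H_iy_i)-\kappa\textstyle\sum_j\mathcal L^{com}_{ij}z_j,\\ ds_i&=\big(|z_i|-\epsilon s_i-\tfrac12\varsigma_i^2s_i-\kappa\textstyle\sum_j\mathcal L^{com}_{ij}s_j\big)dt+\varsigma_is_i\,d\beta_i.\end{aligned}\tag{16}$$

Here $B_i,H_i$ are the columns of $B,H$, and $F_i$ are the rows of $F$. The vector $\Pi_i$ is the projection of $z_i$ onto the ball of radius $s_i/M$ about the origin. The $\beta_i$ are independent, and $\varsigma_i=\varsigma(s_i/|z_i|)$ for a smooth $\varsigma\ge0$ with compact support in $(0,\infty)$. The system (15), (16) is homogeneous and preserves $s_i\ge0$.

**Lemma 3 (Stabilization of linear systems).** Let (15) be stabilizable and detectable. In suitable coordinates for $x$, the parameters of (16) can be chosen so that

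(i) $\mathcal LS_d\le-\nu^\top y$ for all $y$ and all controller states, where $S_d(z,s)$ is a positive definite quadratic form;

(ii) the closed loop (15), (16) has a $p$-certificate for some $p\in(0,1)$.

*Proof.* Choose $H,F$ such that $A_o:=A-HC$ and $A_c:=A-BC+BF$ are Hurwitz. Choose coordinates and $\epsilon>0$ such that $z^\top A_cz\le-2\epsilon|z|^2$ for all $z$.

(i) Let $P_o>0$ solve $A_o^\top P_o+P_oA_o=-(2/\epsilon)\mathbb I$. For $\kappa=0$, Young's inequality gives

$$\mathcal L(z_i^\top P_oz_i+s_i^2)\le c_0(y_i^2+|\Pi_i|^2)-\epsilon s_i^2,$$

with $c_0>0$ independent of $M$ and $\varsigma$. Put $S_d=\frac1{2c_0}\sum_i(z_i^\top P_oz_i+s_i^2)$. The coupling terms contribute a nonpositive amount to $\mathcal LS_d$. Since $\nu_iy_i\le-\frac12y_i^2+\frac12|F_i|^2|\Pi_i|^2$ and $|\Pi_i|\le s_i/M$,

$$\mathcal LS_d+\nu^\top y\le\frac12\sum_i\Big(\frac{1+|F_i|^2}{M^2}-\frac\epsilon{c_0}\Big)s_i^2.$$

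Fix $M$ large enough to make this nonpositive. Then (i) holds for every $\varsigma$ and every $\kappa\ge0$.

(ii) Let $z_a,s_a$ be the averages of the $z_i,s_i$, and let $D$ collect the deviations from them. The error $e=x-z_a$ obeys $\dot e=A_oe$. By Lemma 1(i), it suffices to treat the system with $e=0$.

Consider first the points with $D=0$. There $\dot z_a=(A-BC)z_a+BF\Pi_1$. Put $r=s_a/|z_a|$ and $\alpha=z_a^\top\dot z_a/|z_a|^2$. Then $|\alpha|\le\Lambda$ for a constant $\Lambda>0$, and $\alpha\le-2\epsilon$ when $r\ge M$. For

$$U_0=|z_a|^p\exp\Big(p\int_0^r\psi\Big),$$

Ito's formula gives, at these points,

$$\frac{\mathcal LU_0}{pU_0}=\big[\alpha(1-r\psi)+\psi(1-\epsilon r)\big]+\frac{\varsigma^2r}{2n}\big(r\psi'-n\psi+pr\psi^2\big).\tag{17}$$

Let $r_0=1/(2\epsilon+2\Lambda)$ and $r_1=\max\{M,2/\epsilon\}$. On $[0,r_1]$ take

$$\psi=-3\Lambda\big(1+(n+1)(r/r_0)^{n+1}\big).$$

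Extend $\psi$ smoothly, with $\psi\le1/r$ and with equality for large $r$. Near $z_a=0$, $U_0$ is then a multiple of $s_a^p$, and $\mathcal LU_0=-p\epsilon U_0$ at $z_a=0$. We examine (17) on three ranges.

- For $r\le r_0$, the square bracket equals $\alpha+\psi(1-(\epsilon+\alpha)r)\le-\Lambda/2$.
- For $r\ge r_1$, it is at most $-2\epsilon+\psi(1+\epsilon r)\le-\epsilon/2$.
- On $[r_0,r_1]$ we have $r\psi'-n\psi\le-3\Lambda$. The last parenthesis in (17) is therefore negative there for small $p\in(0,1)$.

Fix such a $p$, and take $\varsigma$ positive exactly on $(r_0,r_1)$. By (C), multiplying $\varsigma$ by a large constant gives $\mathcal LU_0<0$ at all nonzero points with $D=0$.

Finally, put $U=(U_0^{4/p}+|D|^4)^{p/4}$. Both summands are homogeneous of degree four and $C^2$, so $U$ is $C^2$ away from the origin. Where $D=0$ we have $\mathcal LU=\mathcal LU_0<0$. The part of $\mathcal LU$ that depends on $\kappa$ is

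$$-\kappa\,p\,U^{1-4/p}|D|^2\,D^\top(\mathcal L^{com}\otimes\mathbb I)D,$$

which is negative for $D\ne0$. By (C), $U$ is a $p$-certificate for large $\kappa$. ∎

To apply the lemma to the network, we use

$$\dot\xi=-\mathcal L^{com}QI_g,\qquad\dot\eta=-\nu,\qquad y=I_g-\eta,\qquad u=\nu+Q\mathcal L^{com}\xi+V^*.\tag{18}$$

With $\nu=-Ky$ for a positive diagonal $K$, this is the controller of Trip et al. (2019) for particular time constants. We replace only this resistive feedback, by (16). The quantity $\mathbb 1^\top\xi$ is constant and does not affect $u$, so we fix it at zero.

Let $Y_l=[G_l^*]-[P_l^*][\bar V]^{-2}$ and $Y_0=Y_l+\mathcal AR^{-1}\mathcal A^\top$.

**Assumption 2 (Nondegenerate steady state).** The following matrix is invertible:

$$\begin{bmatrix}Y_0&-Q^{-1}\mathbb 1\\\mathbb 1^\top Q^{-1}&0\end{bmatrix}.$$

This matrix is the Jacobian of the steady-state equations with respect to $(\bar V,i_g^*)$. The assumption imposes no bound on the loads. It always holds when $n=1$ or $\gamma_{\max}<0$.

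**Theorem 3 (Closed-loop analysis).** Let Assumptions 1 and 2 hold. The parameters of (16) can be chosen, on the basis of the linearized model, so that the distributed controller (16), (18) is stochastically passive and makes the equilibrium of (2), (3) stable of some order $p>0$. The same controller has these properties for all $\mu_j,\sigma_j>0$ and, at the corresponding nearby steady state, for all $(G_l^*,I_l^*,P_l^*)$ close to the nominal values.

*Proof.* By Goal 2 there is a unique $\bar\xi\perp\mathbb 1$ with $Q\mathcal L^{com}\bar\xi=\bar V-V^*$. Together with $\bar\eta=\bar I_g$, $z_i=0$ and $s_i=0$, it defines an equilibrium. For $\hat\ell=0$, the linearization of (2), (18) is

$$\begin{aligned}L_g\dot{\tilde I}_g&=-\tilde V+Q\mathcal L^{com}\tilde\xi+\nu,&\qquad-\dot{\tilde\xi}&=\mathcal L^{com}Q\tilde I_g,\\-C_g\dot{\tilde V}&=-\tilde I_g+Y_l\tilde V-\mathcal A\tilde I,&\dot{\tilde\eta}&=-\nu,\\L\dot{\tilde I}&=-\mathcal A^\top\tilde V-R\tilde I,&y&=\tilde I_g-\tilde\eta.\end{aligned}\tag{19}$$

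We first check detectability. Take a solution of (19) proportional to $e^{\zeta t}$, with $\operatorname{Re}\zeta\ge0$ and $\nu=y=0$.

- If $\zeta\ne0$, we obtain in turn $\tilde\eta=0$, $\tilde I_g=0$, $\tilde\xi=0$, $\tilde V=0$ and $\tilde I=0$.
- If $\zeta=0$, then $\tilde I_g$ is a multiple of $Q^{-1}\mathbb 1$, $Y_0\tilde V=\tilde I_g$ and $\mathbb 1^\top Q^{-1}\tilde V=0$. Assumption 2 gives $\tilde V=\tilde I_g=0$, and the remaining components then vanish.

In orthonormal coordinates for $\tilde\xi\in\mathbb 1^\perp$, system (19) has the form $E_0\dot x=A_0x+C^\top\nu$, $y=Cx$, with $E_0,A_0$ symmetric and $E_0$ invertible. The Hautus test for stabilizability is thus the transpose of the one just verified, and Lemma 3 applies.

Along (18), for any input $I_g$,

$$\frac d{dt}\,\tfrac12\big(|\tilde\xi|^2+|\tilde\eta|^2\big)=-\tilde u^\top\tilde I_g+\nu^\top y.$$

Hence $S_c=S_d+\frac12(|\tilde\xi|^2+|\tilde\eta|^2)$ satisfies (4). This holds at every steady state that meets Goals 1 and 2. Since $p<1<p_l$, Lemma 1 adds the stochastic loads and the second-order terms, and gives stability of order $p$.

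For nearby constant loads, Assumption 2 and the implicit function theorem provide a nearby steady state. The drift of the homogeneous closed loop changes only by a small linear term. By compactness of the unit sphere, the certificate of Lemma 3 remains valid. ∎

## 5. NUMERICAL EXAMPLE

We evaluate the formulas above for one DGU with $L_g=2$ mH, $C_g=2$ mF, $\bar V=380$ V and $G_l^*=0.045$ S. No simulation is involved.

| Requirement | Limit on $P_l^*$ |
|---|---|
| Steady state inside the region of Silani et al. (2020) | 3.2 kW |
| Locally passive load ($\gamma_1<0$) | 6.5 kW |
| Linear time-invariant passive controller ($\gamma_1<\sqrt3$) | 257 kW |
| Any passive controller ($\gamma_1<2$) | 295 kW |
| Stochastically passive controller and a $C^2$ Lyapunov function (if $2\mu_j>\sigma_j^2$) | 295 kW |
| Stochastically passive controller and stability in probability | none |

The last row comes at a high price. At $\gamma_1=2$ we have $p^*=2/9$, so a sag of 1% leads to collapse with probability above $0.35$ under every stochastically passive controller.

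At $\gamma_1=5/2$, which corresponds to about 367 kW, we have $p^*=2/81$. The same sag then causes collapse within 19 ms with probability above $0.89$. Even a relative sag of $10^{-9}$ leads to collapse with probability above $0.59$, although the equilibrium can be made asymptotically stable in probability.

## 6. CONCLUSIONS

We have determined, in terms of the nodal load indices, how far local regulation of DC networks by stochastically passive controllers can be extended. The requirement that impedance loads dominate can be replaced by

$$P_{li}^*<\bar V_i^2\big(G_{li}^*+2\sqrt{C_{gi}/L_{gi}}\big),$$

using a centralized passive controller. The constant $2$ cannot be increased if the controller is deterministic or if a $C^2$ Lyapunov function is required. Controller noise removes the restriction for stability in probability, with the optimal worst-case exponent (1). Since that exponent is at most $2/9$ beyond the threshold, stability in probability alone is a weak guarantee there.

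Open questions include the exact threshold for a given network with short lines, the best exponent for distributed controllers, and whether the order $p^*$ itself is attained.
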